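# On the Number of Models Needed for Bayesian Adaptation

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask whether the dimension of the models can be traded against their number when a density prior is built on a list of exponential families. We consider the densities $p$ on $[0,1]^d$, possibly with zeros, such that $p^{1/s}$ lies in a sufficiently large ball of $C^\alpha$, where $1\le s\le2$. The best squared error attainable with $e^H$ arbitrary exponential families of dimension $J$ is shown to be of the order
$$H^{-s\alpha/d}(1+J/H)^{-\min(s\alpha,\,2s+1)/d}.$$
This holds in every dimension for the Kullback–Leibler discrepancy (first and second moments) used in prior mass conditions, and for the Hellinger distance if $d=1$ or $\alpha\le2+1/s$. For the former, dimension and number are thus interchangeable exactly when $\alpha\le2+1/s$. Beyond this threshold the order $J^{-s\alpha/d}$ requires exponentially many models. For a given size of the list we construct a prior that adapts to $s$ and to every $\alpha$ below a chosen bound. Up to the size at which its rate becomes nearly minimax, no list of that size with the usual dimension penalty satisfies the prior mass condition at a faster rate.

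## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $p_0$ on $[0,1]^d$, which is given a hierarchical prior
$$\Pi_n=\sum_{a\in A_n}\lambda_n\{a\}\,\Pi_{n,a}. \tag{1.1}$$
Here $\Pi_{n,a}$ is a prior on the $a$th model in a list. Lember and van der Vaart (2007) proved that weights proportional to $\exp[-Cn\varepsilon_{n,a}^2]$, with $\varepsilon_{n,a}$ the rate of model $a$, give adaptation under an entropy condition and a prior mass condition. They worked out two constructions. The first is uniform on nets of renormalized upper brackets. It attains the Hellinger rate $n^{-s\alpha/(2s\alpha+2d)}$ whenever $p_0^{1/s}\in C^\alpha$, $1\le s\le 2$, and allows $p_0$ to vanish. The second uses one log spline family for each dimension, and its rate was derived for positive $p_0$.

A single density is an exponential family of dimension zero. Both constructions are therefore lists of exponential families: a very long list of very small ones, and a short list of large ones. For $e^H$ families of dimension $J$ the usual entropy bound is $H+J$, up to a logarithmic factor. Do $H$ and $J$ also contribute equally to the approximation power of the list? For densities whose logarithm lies in a Hölder ball they appear to, since nets give squared error $H^{-2\alpha/d}$ and log splines give $J^{-2\alpha/d}$.

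We answer the question for the classes of the first construction. If $\alpha\le 2+1/s$, only $J+H$ matters. If $\alpha>2+1/s$, dimension is the weaker resource, however the sufficient statistics are chosen, and we find the exact trade-off. The threshold reflects the logarithmic singularity of $\log p_0$ at a double zero of $p_0^{1/s}$. A strip of width $\Delta$ around the zero set can carry probability $\Delta^{2s+1}$, and one linear space cannot resolve all possible positions of the strip cheaply. For instance, over an $\alpha$-Hölder ball of densities on $[0,1]$ with $\alpha>3$, polynomially many exponential families with the usual dimension penalty cannot satisfy the prior mass condition at a rate better than $n^{-3/8}$, up to logarithms. The minimax rate is $n^{-\alpha/(2\alpha+2)}$ (Birgé (1986)).

Approximation by particular exponential families was studied by Stone (1990) and Barron and Sheu (1991). Bayesian adaptation with such families is treated by Huang (2004), Ghosal et al. (2008), Belitser and Serra (2014) and Shen and Ghosal (2015). Their rates for exponential families concern densities that are bounded away from zero. Rauh (2013) gives lower bounds for arbitrary exponential families on a finite sample space. Our approximation numbers are analogues of the nonlinear Kolmogorov widths of Temlyakov (1998). Exponentially long lists are familiar from spatially inhomogeneous function classes, see Barron et al. (1999); here they are forced by a Hölder ball. We know of no earlier determination of these numbers for densities with zeros.

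The proofs borrow several ideas. The local scale of a nonnegative function goes back to Glaeser (1963) and Fefferman and Phong (1978). Related estimates for roots are in Lions and Villani (1995), Ghisi and Gobbino (2013) and Ray and Schmidt-Hieber (2017). The upper bound uses the algebraic lemma of Yomdin and Gromov. The lower bounds combine an inequality of Talagrand (1995) with a covariance calculation of the kind used for widths of ridge functions, as in Siegel and Xu (2024).

Section 2 states the main results. Section 3 constructs the optimal lists, and Section 4 gives lower bounds for arbitrary lists. Section 5 collects the cited tools and completes the proofs.

### 1.1 Notation

Let $\underline\alpha$ be the largest integer strictly below $\alpha$. The norm $\|f\|_\alpha$ is the maximum of the uniform norms of the partial derivatives of order at most $\underline\alpha$ and the $(\alpha-\underline\alpha)$-Hölder constants of those of order $\underline\alpha$. For $\alpha>0$ and $1\le s\le2$ put
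$$\mathcal Q=\mathcal Q(\alpha,s,R)=\{p \text{ a density on }[0,1]^d:\ \|p^{1/s}\|_\alpha\le R\},\qquad \kappa=s\alpha\wedge(2s+1).$$
We use the discrepancies
$$h^2(p_0,p)=\int(\sqrt{p_0}-\sqrt p)^2,\qquad \rho^2(p_0,p)=P_0\log\frac{p_0}p\ \vee\ P_0\Big(\log\frac{p_0}p\Big)^2,$$
and write $B(p_0,\varepsilon)=\{p:\rho(p_0,p)\le\varepsilon\}$.

An *exponential family of dimension $J$* is a set of densities proportional to $p_*\exp(\theta^TT)$, for fixed measurable maps $p_*:[0,1]^d\to(0,\infty)$ and $T:[0,1]^d\to\mathbb R^J$. Neither minimality nor regularity is assumed.

Constants in $\lesssim$ and $\asymp$ may depend on $\alpha,s,d,R$ and on other constants declared fixed. They never depend on $n,J,H,m,L,N$ or $p_0$.

## 2 Main results

For integers $J\ge0$ and $H\ge1$ define
$$w_\rho(J,H)=\inf\ \sup_{p_0\in\mathcal Q}\ \min_a\ \inf_{p\in\mathcal P_a}\rho(p_0,p),$$
where the first infimum is over all lists of at most $e^H$ exponential families $\mathcal P_a$ of dimension $J$. Define $w_h(J,H)$ likewise, and set
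$$\omega_c^2(J,H)=H^{-s\alpha/d}\,(1+J/H)^{-(s\alpha\wedge(2s+c))/d},\qquad c\in\{1,d\}. \tag{2.1}$$

**Theorem 2.1** *Let $\alpha>0$, $1\le s\le2$ and $d\ge1$. There exists $R_0$ such that, for every $R\ge R_0$,*
$$w_\rho(J,H)\asymp\omega_1(J,H),\qquad \omega_d(J,H)\lesssim w_h(J,H)\lesssim\omega_1(J,H).$$
*In particular, $w_h\asymp\omega_1$ if $d=1$ or $\alpha\le2+1/s$.*

The theorems of this section are proved in Section 5. The following corollary is read off from (2.1).

**Corollary 2.2** *Let $R\ge R_0$. If $\alpha\le2+1/s$, then $w_\rho^2\asymp w_h^2\asymp(J+H)^{-s\alpha/d}$. If $\alpha>2+1/s$, then $w_\rho^2(J,H)\lesssim J^{-s\alpha/d}$ as $J\to\infty$ if and only if $H\gtrsim J$. The last statement also holds for $w_h$ if $\alpha>2+d/s$.*

We now turn to posterior distributions. Fix an integer $\bar\alpha$ and a budget $H_n\ge\log n$. Theorem 3.1 provides lists $\mathcal L(m,L)$ of exponential families that do not depend on $(\alpha,s,R)$. Let $A_n$ be their disjoint union over $m^d\le H_n$ and $(mL)^d\le n$. In model $a$, of dimension $J_a$, give $\theta$ the uniform prior on $[-(\log n)^2,(\log n)^2]^{J_a}$, and take
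$$\lambda_n\{a\}\propto\exp[-J_a\log n]. \tag{2.2}$$
These are the weights of Lember and van der Vaart (2007) for $\varepsilon_{n,a}^2=J_a\log n/n$. With $\bar n=n/\log n$, define
$$\varepsilon_n^2=\bar n^{-s\alpha/(s\alpha+d)}\ \vee\ \big(\bar n^{\kappa}H_n^{s\alpha-\kappa}\big)^{-1/(\kappa+d)}. \tag{2.3}$$
Consider the following conditions, for fixed $E,F\ge1$, $c>0$ and all large $n$:
$$\log\#A_n\le EH_n,\qquad \lambda_n\{a:J_a>J\}\le e^{-cJ\log n}\quad\text{for } J\ge EH_n, \tag{2.4}$$
$$\inf_{p_0\in\mathcal Q}\Pi_n\big(B(p_0,F\varepsilon_n)\big)\ge e^{-Fn\varepsilon_n^2}. \tag{2.5}$$

**Theorem 2.3** *For every $\alpha\in(0,\bar\alpha]$, $s\in[1,2]$ and $R\geq 1$, this prior satisfies (2.4) and (2.5) for suitable constants, and for sufficiently large $M$,*
$$\sup_{p_0\in\mathcal Q}P_0^n\,\Pi_n\big(p:h(p,p_0)>M\varepsilon_n\mid X_1,\dots,X_n\big)\to0.$$

The rate is within a logarithmic factor of $n^{-s\alpha/(2s\alpha+2d)}$ once $H_n\ge\bar n^{d/(s\alpha+d)}$. For smaller budgets it is optimal in the following sense.

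**Theorem 2.4** *Let $R\ge R_0$ and $\log n\le H_n\le\bar n^{d/(s\alpha+d)}$. Let (1.1) be any mixture of arbitrary priors on arbitrary exponential families, of dimensions $J_a$, that satisfies (2.4).*

*(i) For every $K$ there exist $\delta>0$ and $p_{0,n}\in\mathcal Q$ such that $\Pi_n(B(p_{0,n},\delta\varepsilon_n))\le e^{-Kn\varepsilon_n^2}$ for large $n$.*

*(ii) If also (2.5) holds, and $d=1$ or $\alpha\le2+1/s$, then there exist $\delta>0$ and $p_{0,n}\in\mathcal Q$ such that*
$$P_{0,n}^n\,\Pi_n\big(p:h(p,p_{0,n})\le\delta\varepsilon_n\mid X_1,\dots,X_n\big)\to0.$$

*(iii) If (2.5) holds and $\Pi_n$ is carried by densities bounded below by $e^{-M_n}$, where $M_n\ge1$, then the conclusion of (ii) holds for all $d$ and $\alpha$, with $\delta\varepsilon_n$ replaced by $\delta\varepsilon_n/M_n$.*

By (i), the prior mass condition fails at every rate $o(\varepsilon_n)$. Weights proportional to $n^{-CJ_a}$ satisfy (2.4) for any list of the permitted size that includes a model of bounded dimension. The prior of Theorem 2.3 satisfies (iii) with $M_n\asymp(\log n)^3$. In this range of budgets its worst-case rate is therefore exactly $\varepsilon_n$ in case (ii), and within a factor $(\log n)^3$ of $\varepsilon_n$ in general.

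**Example 2.5** Let $d=s=1$ and $\alpha>3$, so that $\mathcal Q$ is an ordinary Hölder ball of densities. With $H_n=n^\gamma$ and $0<\gamma<1/(\alpha+1)$, the rate is, up to logarithms,
$$n^{-(3+\gamma(\alpha-3))/8}.$$
It moves from $n^{-3/8}$ to the minimax rate as $\gamma$ runs through this interval. If instead $\sqrt{p_0}$ is assumed smooth ($s=2$), the threshold is $\alpha=5/2$, and lists of polynomial size stop at $n^{-5/12}$.

**Remark 2.6** For $d\ge2$ and $\alpha>2+1/s$ we have not determined $w_h$ in general. It lies between $\omega_d$ and $\omega_1$. Also, Theorem 2.4 is not a statement about all priors. Some link between the prior and the dimension is needed, because every net of positive densities lies in a single exponential family of large dimension.

## 3 Exponential families based on nets

The lists combine nets with finite-dimensional models. The index of a model specifies an upper bracket $G$ at resolution $1/m$. Its parameter corrects the bracket in coordinates adapted to $G$.

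**Theorem 3.1** *Fix an integer $\bar\alpha$. There is an integer $C_1=C_1(\bar\alpha,d)$, and for all $m,L\in\mathbb N$ a list $\mathcal L(m,L)$ of at most $\exp[C_1(m^d-1)]$ exponential families, with the following properties. Each family has $p_*=1$, dimension $C_1(mL)^d$, and $\sup_x\|T(x)\|_1\le C_1\log(3m)$. For every $\alpha\le\bar\alpha$, $s\in[1,2]$ and $p_0\in\mathcal Q(\alpha,s,R)$, one of the families contains a density $p_\theta$ with*
$$\|\theta\|_\infty\lesssim\log(2L),\qquad p_0\lesssim p_\theta,\qquad h^2(p_0,p_\theta)\lesssim m^{-s\alpha}L^{-\kappa}.$$

We need two lemmas. In both, the constants also depend on the bound $A$ and on the exponents.

**Lemma 3.2** *Let $0<\gamma\le1/s$, and let $\Phi:[0,1]\to(0,\infty)$ satisfy $\|\Phi\|_{2+\gamma}\le A$. Then, for $t\ge1$,*
$$\int\Phi^s1\{|\Phi''|>t^2\Phi\}\lesssim t^{-s(2+\gamma)}.$$

**Proof:** On the part of the set where $|\Phi''|\le t^{-\gamma}$ we have $\Phi\le t^{-2-\gamma}$, which gives the required bound. The remainder is covered by the sets $E_\mu=\{\mu<|\Phi''|\le2\mu\}$, for $\mu=2^jt^{-\gamma}<A$ and $j\ge0$.

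Divide $[0,1]$ into equal intervals, of length of the order $\mu^{1/\gamma}$, on which $\Phi''$ oscillates by at most $\mu/2$. Let $U_\mu$ be the union of those that meet $E_\mu$. On $U_\mu$ we have $\mu/2\le|\Phi''|\le3\mu$. Hence every point lies in at most three of the $U_\mu$, and $\sum_\mu|U_\mu|\le3$.

In one of the intervals of $U_\mu$, let $v$ be the measure of $\{\Phi\le2\mu/t^2\}$. If $v>0$, this set contains three points at mutual distances at least $v/3$. The second divided difference at these points is at least $\mu/4$ in absolute value, and at most a multiple of $\mu/(tv)^2$. Thus $v\lesssim1/t$. It follows that $E_\mu$ contributes at most a multiple of
$$(\mu/t^2)^s\,t^{-1}\,\mu^{-1/\gamma}|U_\mu|\le t^{-s(2+\gamma)}|U_\mu|,$$
since $s-1/\gamma\le0$ and $\mu\ge t^{-\gamma}$. Now sum over $\mu$. □

Divide $[0,1]^d$ into $L^d$ equal cubes, called cells. Polynomials on a cell are written in the coordinates that map it onto the unit cube.

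**Lemma 3.3** *Let $0<\beta\le2+1/s$. Let $\Phi:\mathbb R^d\to\mathbb R$ be $1$-periodic in each coordinate, with $\|\Phi\|_\beta\le A$ and $\Phi\ge L^{-\beta}/A$. Then there is a function $S$, which on each cell is a polynomial of degree at most 2 with coefficients $O(\log(2L))$, such that*
$$\Phi\lesssim e^S,\qquad\int_{[0,1]^d}\big(\Phi^{s/2}-e^{sS/2}\big)^2\lesssim L^{-s\beta}.$$

**Proof:** Let $\mathcal V$ be the set of sums of two, possibly equal, unit coordinate vectors. The directional derivatives $\partial_v^2\Phi$, $v\in\mathcal V$, determine the Hessian. Define
$$\tau=\Phi^{-1/\beta}\ \vee\ \max_{v\in\mathcal V}\big(|\partial_v^2\Phi|/\Phi\big)^{1/2},$$
omitting the second term if $\beta\le2$. If $\beta>1$, take a step of length $1/\tau$ against the gradient. Taylor's formula and the positivity of $\Phi$ give $|\nabla\Phi|\lesssim\Phi\tau$.

We have $\int\Phi^s1\{\tau>t\}\lesssim t^{-s\beta}$ for all $t>0$. This is clear for $t\le1$, and for the first term of $\tau$. For the second term, apply Lemma 3.2 to $u\mapsto\Phi(x+uv)$ and integrate over $x$, using periodicity. Because $s\beta\le5$,
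$$\int\Phi^s\Big(1\wedge\frac\tau L\Big)^6=\frac6{L^6}\int_0^Lt^5\int\Phi^s1\{\tau>t\}\,dt\lesssim L^{-s\beta}. \tag{3.1}$$

For a cell $Z$, let $x_Z$ minimize $\tau$ over its closure, and put $r=\tau(x_Z)/L$. Fix a small constant $c_0\le 1$.

Suppose that $r\le c_0$. On $Z$, Taylor's formula gives $\Phi/\Phi(x_Z)=1+P_1+P_2+\mathcal E$. Here the linear term satisfies $|P_1|\lesssim r$, the quadratic term satisfies $|P_2|\lesssim r^2$, and $|\mathcal E|\lesssim L^{-\beta}/\Phi(x_Z)\le r^\beta$. Terms of degree greater than $\underline\beta$ are absent. For small $c_0$ it follows that $\Phi\asymp\Phi(x_Z)$ on $Z$, and that
$$S=\log\Phi(x_Z)+P_1+P_2-P_1^2/2$$
satisfies $|S-\log\Phi|\lesssim r^3+L^{-\beta}/\Phi\lesssim1$. Since $s\le2$ and $\Phi\gtrsim L^{-\beta}$,
$$(\Phi^{s/2}-e^{sS/2})^2\lesssim\Phi^sr^6+\Phi^{s-2}L^{-2\beta}\lesssim\Phi^s(1\wedge\tau/L)^6+L^{-s\beta}.$$

If $r>c_0$, take $S=\log\sup_Z\Phi$ on $Z$. On this cell $\Phi$ is within $O(L^{-\beta})$ of a quadratic polynomial, and $\Phi\gtrsim L^{-\beta}$. By equivalence of norms on polynomials, $\sup_Z\Phi\lesssim|Z|^{-1}\int_Z\Phi$. The cell therefore contributes at most a multiple of $\int_Z\Phi^s\lesssim\int_Z\Phi^s(1\wedge\tau/L)^6$.

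The integral bound follows from (3.1). The other assertions are clear from the construction. □

**Proof of Theorem 3.1:** Write $p_0=(Rf)^s$, where $f\ge0$ and $\|f\|_\alpha\le1$, and put $\beta=\kappa/s$.

*The brackets.* Let $\eta$ be the power of 2 in $[m^{-\alpha},2m^{-\alpha})$. Divide $[0,1]^d$ into $m^d$ equal cubes $I$, each with a local coordinate $y\in[0,1]^d$. On $I$, take the Taylor polynomial of $f$ of degree $\underline\alpha$ at $y=0$, and round its coefficients to $\eta\mathbb Z$. The resulting polynomial $Q_I$ satisfies
$$\|f-Q_I\|_\alpha\le(C_0-1)\eta$$
in the coordinate $y$, with $C_0=C_0(\bar\alpha,d)\ge2$. For $m=1$ take $Q_I=0$. Put $G=Q_I+C_0\eta$ on $I$, so that
$$f+\eta\le G\le f+2C_0\eta. \tag{3.2}$$

We count the pairs $(\eta,G)$ that arise from all $\alpha\le\bar\alpha$ and all $f$, as in Kolmogorov and Tihomirov (1961). There are at most $1+\bar\alpha\log_2m$ values of $\eta$, and polynomially many (in $m$) choices of $Q_I$ on a first cube. The polynomials of adjacent cubes differ by $O(\eta)$ on both cubes, so each further cube allows a bounded number of choices. The total is at most $\exp[C_1(m^d-1)]$ for large $C_1$.

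*The families.* Fix $(\eta,G)$ and put $z=\eta/G\in(0,1]$. Over each $I$, the graph of $z$ is the set $\{(y,z)\in[0,1]^{d+1}:zG(y)=\eta\}$. By Lemma 5.1 it is the union of the images of a bounded number of maps with bounded derivatives up to order 4. Compose these with $t\mapsto(\sin^2\pi t_1,\dots,\sin^2\pi t_d)$. We obtain periodic maps $t\mapsto(y_i(t),z_i(t))$ on $\mathbb R^d$, with bounded derivatives up to order 3, whose images of $[0,1]^d$ cover the graph.

For $y\in[0,1]^d$, let $i(y)$ be the first index for which $y_i(t)=y$ is solvable. Let $t(y)\in[0,1]^d$ be the lexicographically first solution. These are Borel maps. The set $\{y:i(y)=i,\ t(y)\in E\}$ is contained in $y_i(E)$, and $y_i$ is Lipschitz. Hence, for measurable $\varphi\ge0$,
$$\int_{\{i(y)=i\}}\varphi(t(y))\,dy\lesssim\int_{[0,1]^d}\varphi(t)\,dt. \tag{3.3}$$

Let $z_0=1/(4C_0)$. The family attached to $(\eta,G)$ has the statistic $\log G$. In addition, for each cube $I$, index $i$, cell $Z$, and monomial $\pi$ of degree at most 2 in the coordinates of $Z$, it has the two statistics
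$$\pi(t(y))\,1\{z>z_0\},\qquad z\,\pi(t(y))\,1\{z\le z_0\}.$$
Both are set to zero unless $x\in I$, $i(y)=i$ and $t(y)\in Z$. There are $O((mL)^d)$ statistics, and we add zero statistics to reach $C_1(mL)^d$. At any point only a bounded number are nonzero. Since $m^{-\bar\alpha}\le G\lesssim1$, the bound on $\|T\|_1$ follows.

*The approximation.* Put $F=f+\eta L^{-\beta}$ and $g=(G-F)/\eta$. Then $0\le g\le2C_0$, and $\|g\|_\beta\lesssim1$ on each $I$ in the coordinate $y$. For each $I$ and $i$, define
$$\Phi(t)=1-z_i(t)\,g(y_i(t))=(F/G)(y_i(t)).$$
This function is periodic, and $\|\Phi\|_\beta\lesssim1$ because $\beta\le3$. It is at least $1/2$ where $z_i\le z_0$, and at least $z_0L^{-\beta}$ elsewhere. Let $S$ be given by Lemma 3.3.

Next fix a smooth function $\ell$ with $\ell(u)=u^{-1}\log(1-u)$ on $[0,1/2]$. The function $\phi=(g\circ y_i)\,\ell\big(z_i\,(g\circ y_i)\big)$ has bounded $C^\beta$-norm, and $z_i\phi=\log\Phi$ where $z_i\le z_0$. Let $S'$ consist of the Taylor polynomials of $\phi$ of degree $\underline\beta$ on the cells, so that $|S'-\phi|\lesssim L^{-\beta}$. Using the functions $S,S'$ that belong to $I$ and $i(y)$, define
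$$W=\log G+S(t(y))\,1\{z>z_0\}+z\,S'(t(y))\,1\{z\le z_0\}.$$
Then $sW=\theta^TT$ with $\|\theta\|_\infty\lesssim\log(2L)$.

On $\{z>z_0\}$ we have $G\lesssim\eta$. By Lemma 3.3 and (3.3), $F\lesssim e^W$ on this set, and the integral of $(F^{s/2}-e^{sW/2})^2$ over it is $O(\eta^sL^{-s\beta})$. On $\{z\le z_0\}$ we have $|W-\log F|\lesssim zL^{-\beta}$. Hence again $F\lesssim e^W$, and
$$(F^{s/2}-e^{sW/2})^2\lesssim G^sz^2L^{-2\beta}=\eta^sz^{2-s}L^{-2\beta}\le\eta^sL^{-s\beta}.$$
Finally, $(F^{s/2}-f^{s/2})^2\le(F-f)^s=\eta^sL^{-s\beta}$.

Thus $u=(Re^W)^s$ satisfies $p_0\lesssim u$ and $h^2(p_0,u)\lesssim m^{-s\alpha}L^{-\kappa}$. For $p_\theta=u/\int u$ we have $h(u,p_\theta)=\big|\|\sqrt u\|_2-1\big|\le h(p_0,u)\lesssim1$. This gives both $h(p_0,p_\theta)\le2h(p_0,u)$ and $p_0\lesssim p_\theta$. □

## 4 Arbitrary lists of exponential families

We place near-zeros of the density independently in many blocks. The next lemma shows that a given linear space is then exponentially unlikely to approximate the log density.

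**Lemma 4.1** *Let $Y_1,\dots,Y_k$ be i.i.d. in a separable Hilbert space $\mathbb H$, with*
$$\|Y_1\|\le b,\qquad \mathrm E\|Y_1\|^2\ge1,\qquad \mathrm E\langle v,Y_1\rangle^2\le\Lambda\|v\|^2\quad(v\in\mathbb H).$$
*If $U$ is a subspace of $\mathbb H^k$ with $\Lambda(k+\dim U)\le k/2$, then $Y=(Y_1,\dots,Y_k)$ satisfies*
$$\Pr\big(\operatorname{dist}^2(Y,U)\le k/8\big)\le\exp[-k/(128b^2)].$$

**Proof:** We have $\|\mathrm EY\|^2\le k\Lambda$. By independence, the covariance operator of $Y$ has norm at most $\Lambda$. The projection of $Y$ on $U$ therefore has expected squared norm at most $\Lambda(k+\dim U)$. It follows that $\mathrm E\operatorname{dist}^2(Y,U)\ge k/2$.

Let $A$ be the set of $y$ with $\max_j\|y_j\|\le b$ and $\operatorname{dist}^2(y,U)\le k/8$, and let $d_T$ be as in Lemma 5.2. Consider a convex combination $\bar y$ of points of $A$. Then $\bar y\in A$, and $\|Y_j-\bar y_j\|$ is at most $2b$ times the total weight of the points that differ from $Y$ in coordinate $j$. Hence $\operatorname{dist}(Y,U)\le\sqrt{k/8}+2b\,d_T(Y,A)$. By Lemma 5.2 and Jensen's inequality,
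$$k/2\le k/4+8b^2\,\mathrm Ed_T^2(Y,A)\le k/4+32b^2\log\big(1/\Pr(Y\in A)\big).\qquad\square$$

**Theorem 4.2** *Let $R$ be sufficiently large. For every list of at most $e^H$ exponential families of dimension $J$:*

*(i) there exists $p_0\in\mathcal Q$ such that every density $p$ in the list satisfies*
$$P_0(\log p_0/p)^2\gtrsim H^{-s\alpha/d}(1+J/H)^{-(2s+1)/d};$$

*(ii) there exists $p_0\in\mathcal Q$ such that every density $p$ in the list satisfies*
$$h^2(p_0,p)\gtrsim H^{-s\alpha/d}(1+J/H)^{-(2s+d)/d}.$$

**Proof:** Divide $[0,1/2]^d$ into $k=m^d$ equal blocks. Let $y_j$ be the homothety of block $j$ onto $[-1,d+3]^d$. Fix a smooth $\chi\ge0$, supported in the interior of this cube, that equals 1 on $\Omega=[0,d+2]^d$. Also fix a smooth, nonzero $f_*\ge0$ supported in $(1/2,1)^d$.

Let $g_1,\dots,g_k$ be i.i.d. random quadratic polynomials, specified below, with bounded coefficients and $g_j\ge N^{-2}$, where $N\in\mathbb N$. Put
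$$f=f_*+m^{-\alpha}\sum_j(\chi g_j)\circ y_j,\qquad p_0=f^s\Big/\int f^s.$$
Then $\|f\|_\alpha\lesssim1$ and $\int f^s\asymp1$, so that $p_0\in\mathcal Q$ for large $R$. On the part of block $j$ that corresponds to $\Omega$,
$$p_0\gtrsim m^{-s\alpha}N^{-2s},\qquad\log p_0=s\log g_j+\text{constant}. \tag{4.1}$$

For a positive density $p$, write $r_j$ for $\log(p/p_0)$ on block $j$, as a function on $\Omega$. Let $D$ be the forward difference of order $d+1$ in the first coordinate, with step $1/N$. It annihilates constants. Applied blockwise, it therefore maps the log densities of one family into a linear space of dimension at most $J+1$.

*Proof of (i).* Take $g_j$ distributed as
$$g(y)=N^{-2}+(\nu^Ty-t)^2,$$
where $\nu_1=1$, the vector $(\nu_2,\dots,\nu_d)$ is uniform on $[0,1]^{d-1}$, and $t$ is independent and uniform on $[-1,d+1]$. Then $D\log g(y)=\psi(N(\nu^Ty-t))$, where $\psi$ is the difference of order $d+1$, with step 1, of $u\mapsto\log(1+u^2)$. The function $\psi$ is real analytic, nonzero and $O((1+|u|)^{-d-1})$. Its Fourier transform satisfies
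$$|\hat\psi(\xi)|^2=4\pi^2|e^{i\xi}-1|^{2d+2}\,\xi^{-2}e^{-2|\xi|}\lesssim|\xi|^{d-1}.$$

Consider $Y=\sqrt N\,D\log g$ as an element of $L_2[0,1]^d$. Integration over the first coordinate gives $\|Y\|\le\|\psi\|_2$. Integration over $t$ gives $\mathrm E\|Y\|^2\ge(d+2)^{-1}\int_{-1}^1\psi^2$. For $v\in L_2[0,1]^d$, extended by zero, Plancherel's formula in $t$ gives
$$\mathrm E\langle v,Y\rangle^2\lesssim\frac1N\iint|\hat v(\xi\nu)|^2|\hat\psi(\xi/N)|^2\,d\xi\,d\nu\lesssim N^{-d}\iint|\hat v(\xi\nu)|^2|\xi|^{d-1}d\xi\,d\nu\lesssim N^{-d}\|v\|^2.$$
The last step holds because $|\xi|^{d-1}$ is the Jacobian of $(\xi,\nu_2,\dots,\nu_d)\mapsto\xi\nu$. After multiplication by a constant, $Y$ thus satisfies the conditions of Lemma 4.1 with $b\lesssim1$ and $\Lambda\lesssim N^{-d}$. Choose $N^d$ of the order $1+J/k$, and so large that $\Lambda(k+J+1)\le k/4$.

Suppose that a given family contains $p$ with $P_0(\log p_0/p)^2\le\delta m^{-s\alpha}N^{-2s-1}$. By (4.1), $\sum_j\int_\Omega r_j^2\lesssim\delta k/N$, and hence
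$$\sum_jN\|Dr_j\|_{L_2[0,1]^d}^2\lesssim\delta k.$$
So $(Y_1,\dots,Y_k)$ is within squared distance $O(\delta k)$ of a subspace of dimension at most $J+1$ that depends only on the family. This subspace consists of the square-integrable elements of the linear space described above. For a small constant $\delta$, Lemma 4.1 bounds the probability of this event by $e^{-c'k}$, for a constant $c'>0$.

Choose $k=m^d$ of the order $H$, and so large that $e^{H-c'k}<1$. Then for some realization of $p_0$ no family in the list is this close. This proves (i).

*Proof of (ii).* The Hellinger distance gives no control on $r_j$ on small sets. We deal with this by sampling on a shifted grid and discarding a few blocks. Take
$$g(y)=N^{-2}+|y-\zeta|^2,$$
with $\zeta$ uniform on $[0,1]^d$. For $u\in[0,1)^d$ define the Euclidean vector
$$Y^u=\big(D\log g((i+u)/N)\big)_i=\big(\Psi(i+u-N\zeta)\big)_i,\qquad i\in\{0,\dots,N-1\}^d.$$
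Here $\Psi$ is the difference of order $d+1$ in the first coordinate, with step 1, of $x\mapsto\log(1+|x|^2)$. It is real analytic, nonzero and $O((1+|x|)^{-d-1})$.

Uniformly in $u$, we have $\|Y^u\|\lesssim1$ and $\mathrm E\|Y^u\|^2\ge\int_{[0,1]^d}\Psi^2(u-x)\,dx\gtrsim1$. By the Cauchy–Schwarz inequality,
$$\mathrm E\langle v,Y^u\rangle^2\le N^{-d}\sup_x\sum_i|\Psi(i+x)|\ \|\Psi\|_1\|v\|^2\lesssim N^{-d}\|v\|^2.$$
Rescale $Y^u$ and choose $N$ as in (i).

Suppose that a given family contains $p$ with $h^2(p_0,p)\le\delta m^{-s\alpha}N^{-2s-d}$. Because $(1-e^{r/2})^2\gtrsim1\wedge r^2$, (4.1) gives
$$\int_{[0,1)^d}\sum_j\ \sum_{i\in\{0,\dots,(d+2)N-1\}^d}1\wedge r_j^2\Big(\frac{i+u}N\Big)\,du\lesssim\delta k.$$
For $u$ in a set of measure at least $1/2$, the double sum is at most $\delta'k$, where $\delta'$ is a fixed multiple of $\delta$. For such $u$, at most $\delta'k$ blocks contain a grid point with $|r_j|>1$. Over the set $\mathcal G$ of remaining blocks, the sampled values of $Dr_j$ have sum of squares $O(\delta'k)$.

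For small $\delta$, the following event $E_u$ therefore occurs: for some set $\mathcal G$ that omits at most $\delta'k\le k/2$ blocks,
$$\operatorname{dist}^2\big((Y_j^u)_{j\in\mathcal G},\,U_{u,\mathcal G}\big)\le\#\mathcal G/8.$$
Here $U_{u,\mathcal G}$ is a subspace of dimension at most $J+1$ that is determined by the family, $u$ and $\mathcal G$. By Lemma 4.1 and a union bound over $\mathcal G$,
$$\Pr(E_u)\le e^{-k/(256b^2)}\sum_{l\le\delta'k}\binom kl\le e^{-c'k},$$
for a constant $c'>0$, if $\delta$ is small enough. By Markov's inequality, the probability that $E_u$ occurs for a set of $u$ of measure at least $1/2$ is at most $2e^{-c'k}$. We conclude as in (i), with $k$ of the order $H$ and $2e^{H-c'k}<1$. □

## 5 Auxiliary lemmas and proofs

The first lemma is a case of the algebraic lemma of Yomdin (1987) and Gromov (1987); a complete proof is in Burguet (2008). The essential point is that the bound does not depend on the coefficients of the polynomials.

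**Lemma 5.1** *Let $\Gamma\subset[0,1]^{d+1}$ be a compact semialgebraic set of dimension $d$, defined by at most $q$ polynomial equations and inequalities of degree at most $q$. There is a constant $C=C(d,q)$ such that $\Gamma$ is the union of the images of at most $C$ continuous maps $[0,1]^d\to\Gamma$ that are $C^4$ on the open cube, with all partial derivatives up to order 4 bounded by $C$.*

The second lemma is Theorem 4.1.1 of Talagrand (1995).

**Lemma 5.2** *Let $Y$ have $k$ independent coordinates. Let $d_T(y,A)$ be the Euclidean distance from the origin to the convex hull of the vectors $(1\{y_j\ne y_j'\})_{j\le k}$, $y'\in A$. Then $\mathrm E\exp[d_T^2(Y,A)/4]\le1/\Pr(Y\in A)$.*

The next two lemmas are from Ghosal et al. (2000); see also Section 5 of Lember and van der Vaart (2007). Lemma 5.4 is their Theorem 2.1 together with its proof, in which the bounds depend on the true density only through the displayed conditions.

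**Lemma 5.3** *For any two densities, $h(p_0,p)\le\rho(p_0,p)\lesssim h(p_0,p)\big(1+\log\|p_0/p\|_\infty\big)$.*

**Lemma 5.4** *Suppose that $\varepsilon_n\to0$, $n\varepsilon_n^2\to\infty$, and*
$$\Pi_n(B(p_{0,n},F\varepsilon_n))\ge e^{-Fn\varepsilon_n^2},\qquad\Pi_n(\mathcal S_n^c)\le e^{-(2F^2+F+4)n\varepsilon_n^2}.$$
*Then the posterior mass of $\mathcal S_n^c$ tends to zero in $P_{0,n}^n$-mean. If, moreover, $\mathcal S_n$ can be covered by $\exp[O(n\varepsilon_n^2)]$ Hellinger balls of radius $\varepsilon_n$, then so does the posterior mass of $\{p:h(p,p_{0,n})>M\varepsilon_n\}$, for large $M$.*

**Proof of Theorem 2.1:** Take $\bar\alpha\ge\alpha$, and let $m$ be maximal with $C_1(m^d-1)\le H$, so that $m^d\asymp H$.

If $J\ge C_1m^d$, let $L$ be maximal with $C_1(mL)^d\le J$. Then $L^d\asymp1+J/H$, and Theorem 3.1 and Lemma 5.3 give $w_h\le w_\rho\lesssim\omega_1$. If $J<C_1m^d$, use the single densities $G^s/\int G^s$. By (3.2) we have $p_0\le(RG)^s$ and $h^2(p_0,(RG)^s)\lesssim m^{-s\alpha}$. Normalization as in Section 3 gives $w_\rho^2\lesssim H^{-s\alpha/d}\asymp\omega_1^2$.

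For the lower bounds, let $c=1$ in the case of $\rho$, and $c=d$ in the case of $h$. If $s\alpha\ge2s+c$, the bound is Theorem 4.2. Otherwise apply that theorem with $H+J$ in place of $H$, which gives $(H+J)^{-s\alpha/d}=\omega_c^2(J,H)$. □

**Proof of Theorem 2.3:** The bound $\log\#A_n\le C_1H_n+2\log n$ is immediate. A given dimension $j$ arises from at most $j$ pairs $(m,L)$, each of which contributes at most $e^j$ models. So at most $e^{2j}$ models have dimension $j$. For large $n$ the normalizing constant in (2.2) therefore lies in $[n^{-C_1},1]$, and
$$\lambda_n\{a:J_a>J\}\le n^{-J/2},\qquad J\ge5C_1. \tag{5.1}$$
This proves (2.4). Within each model,
$$\|\log p_\theta-\log p_{\theta'}\|_\infty\lesssim\|\theta-\theta'\|_\infty\log n. \tag{5.2}$$
In particular, all densities charged by the prior satisfy $\|\log p\|_\infty\lesssim(\log n)^3$.

Put $J_n=\bar n\varepsilon_n^2$, $m=\lfloor(H_n\wedge J_n)^{1/d}\rfloor$ and $L=\lfloor J_n^{1/d}/m\rfloor$. The list $\mathcal L(m,L)$ is part of $A_n$, and by (2.3),
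$$m^{-s\alpha}L^{-\kappa}\asymp J_n^{-s\alpha/d}\ \vee\ H_n^{-(s\alpha-\kappa)/d}J_n^{-\kappa/d}\le\varepsilon_n^2.$$
Given $p_0\in\mathcal Q$, let $a$ and $\theta$ be the model and parameter from Theorem 3.1. For large $n$ the cube $\{\theta':\|\theta'-\theta\|_\infty\le1/n\}$ lies in the support of the prior. By (5.2) and Lemma 5.3, its elements satisfy $\rho(p_0,p_{\theta'})\lesssim\varepsilon_n$. Its prior mass, including the model weight, is at least $n^{-3J_a}\ge e^{-3C_1n\varepsilon_n^2}$. This proves (2.5).

Let $\mathcal S_n$ be the union of the supports of the priors on the models with $J_a\le KJ_n$. By (5.1), $\Pi_n(\mathcal S_n^c)\le e^{-Kn\varepsilon_n^2/2}$. There are $\exp[O(J_n)]$ such models. By (5.2), each support is covered by $\exp[O(J_n\log n)]$ Hellinger balls of radius $\varepsilon_n$. For large $K$, Lemma 5.4 now applies to every sequence $p_{0,n}\in\mathcal Q$, with constants that do not depend on the sequence. □

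**Proof of Theorem 2.4:** Again put $J_n=\bar n\varepsilon_n^2$. In the given range of $H_n$ the second term of (2.3) is the maximum. Hence $J_n\ge H_n$ and $\omega_1(J_n,H_n)\asymp\varepsilon_n$.

For a large constant $K'\ge E$, let $\mathcal S_n$ be the union of the families with $J_a\le K'J_n$. By (2.4), there are at most $e^{EH_n}$ of these, and $\Pi_n(\mathcal S_n^c)\le e^{-cK'n\varepsilon_n^2}$. Theorem 2.1 yields $\delta>0$ and $p_{0,n}\in\mathcal Q$ such that $B(p_{0,n},\delta\varepsilon_n)$ is disjoint from $\mathcal S_n$. This proves (i).

Under (2.5), and for large $K'$, Lemma 5.4 shows that the posterior concentrates on $\mathcal S_n$ for every sequence $p_{0,n}\in\mathcal Q$. In case (ii), Theorem 2.1 yields $p_{0,n}$ with $h(p_{0,n},\mathcal S_n)\gtrsim\varepsilon_n$. In case (iii), take $p_{0,n}$ as in (i). Since $p_{0,n}\le R^s$, Lemma 5.3 gives $h(p_{0,n},p)\gtrsim\rho(p_{0,n},p)/M_n\gtrsim\varepsilon_n/M_n$ for every $p\in\mathcal S_n$ with $p\ge e^{-M_n}$. □
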